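\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage[width=15cm,height=22cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\smin}{s_{\min}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[A fixed diagonal matrix plus a random permutation]{The Smallest Singular Value of a Fixed Diagonal Matrix plus a Random Permutation Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{15B52, 60B20, 60C05}
\keywords{Least singular value, random permutations, sampling without replacement, Kolmogorov distribution}

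\begin{abstract}
Let $D$ be an invertible diagonal $N\times N$ matrix and $M$ a uniform random permutation matrix. Ben Arous and Dang estimated $\smin(D+M)$ when $D$ has i.i.d.\ entries, and left open the case of a fixed $D$. Under moment conditions we prove a lower-tail bound for both cases. It removes their logarithmic loss and closes the polynomial gap between their upper and lower bounds.

We then consider fixed matrices with entries in an annulus, whose empirical measures converge to a non-resonant limit charging both sides of the unit circle. If $|\log|\det D||\gg\sqrt N$, a normalized power of $\smin$ is tight, and it is asymptotically exponential except possibly in an arithmetic case. If $\log|\det D|/\sqrt N$ has a finite limit, then $\log(1/\smin)/\sqrt N$ converges in law. For $|\det D|=1$ the limit is a rescaled Kolmogorov distribution.
\end{abstract}

\maketitle

\section{Introduction}

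Most limit theorems for the spectrum of a non-normal random matrix require a lower bound on a smallest singular value $\smin$. For a Haar unitary matrix $U$ of size $N$, Rudelson and Vershynin \cite{RV} proved that $\PP[\smin(D+U)\le t]\le N^Ct^c$ for every fixed matrix $D$.

Ben Arous and Dang \cite{BD} began the study of the same problem with a permutation matrix in place of $U$. Their probabilistic results concern a diagonal $D$ with i.i.d.\ entries $d_i$, of sufficiently regular law, with $\EE\log|d_1|<0$. Let $\theta>0$ solve $\EE|d_1|^{2\theta}=1$. By \cite[Theorems 1.6--1.8]{BD}, $\smin^2$ is at most of order $N^{-1/\theta}$. It is at least of order $N^{-1/\theta}/\log N$ if $\theta<1$, and at least of order $1/(N\log N)$ if $\theta>1$. The case of a fixed $D$, which is the true counterpart of \cite{RV}, is raised in \cite[Remark 2]{BD}. The case of zero drift is not treated there.

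The present paper deals with a fixed diagonal $D$. Under moment conditions, we first prove a tail bound with the exponent $\theta$ for every $\theta>0$, and with no logarithm. It holds for fixed and for i.i.d.\ entries. Then, under the assumptions A1--A3 below, we describe $\smin$ for every size of the drift. As the drift vanishes, $\smin$ passes from a power of $N$ to the scale $e^{-c\sqrt N}$. At that scale the result comes from an exact identity in law, which merges all the cycles of the permutation into a single random walk.

Let us mention the closest related work. Resolvent norms and small singular values of random bidiagonal matrices are studied in \cite{TCE,BPZ}. The least singular value bounds of \cite{BCZ,HH} concern sums of several permutation matrices and regular digraphs of degree at least two. The link between small eigenvalues and barriers of a potential is well known for random walks in random environment; see \cite{BF} for the recurrent case. In the transient case with i.i.d.\ environment, deep traps form a Poisson process \cite{PS}, and the square of Kesten's constant appears in the limit law \cite{ESZ}. This picture underlies Theorem~\ref{noncritical}(1). For the gap of open random Ising chains, renormalization arguments predict extreme value laws away from criticality and the scale $e^{-c\sqrt N}$ at criticality \cite{FY,JLI}, also when the product of the couplings is prescribed \cite{Mon}. The critical laws found there differ from ours.

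\subsection{Statements of results}

Throughout, $D=\mathrm{diag}(d_1,\dots,d_N)$ has nonzero complex entries, and
\[
x_i=\log|d_i|,\qquad M_\sigma(i,j)=\mathbf 1_{\sigma(i)=j},\qquad A=D+M_\sigma .
\]
For a cycle $\cC$ of the permutation $\sigma$, put
\[
\Pi_\cC=\prod_{i\in\cC}(-d_i),\qquad r(\cC)=\frac{|1-\Pi_\cC|}{\max(1,|\Pi_\cC|)}\in[0,2],\qquad r(A)=\min_\cC r(\cC).
\]
The matrix $A$ is singular exactly when $r(A)=0$. We call a cycle \emph{resonant} when $r(\cC)$ is small. Following \cite{BD}, let $\cL(k,\sigma)=\sum_\cC e^{-k|\cC|}$. For uniform $\sigma$ and $k>0$, the mean $\EE\cL(k,\sigma)=\sum_{n\le N}e^{-kn}/n$ is bounded in $N$.

The first theorem covers two models.
\begin{enumerate}
\item[(F)] $D$ is fixed, $\mu=\frac1N\sum_i\delta_{d_i}$, and the law of $\sigma$ is invariant under conjugation (for instance, uniform).
\item[(I)] The $d_i$ are i.i.d.\ with law $\mu$, and $\sigma$ is fixed or independent of $D$.
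\end{enumerate}

\begin{theorem}\label{tail}
In either model, assume that for some $p>0$ and $K\ge2$,
\begin{equation}\label{moments}
\int|z|^p\,d\mu\le1,\qquad \int|z|^{p/2}\,d\mu\le1-\frac1K,\qquad \int|z|^p\log^+|z|\,d\mu\le K .
\end{equation}
\begin{enumerate}
\item There are $C,k>0$, depending only on $p$ and $K$, such that for $t>0$ and $0<\eps\le1/2$,
\[
\PP[\smin(A)\le t]\le CNt^p+C\,\EE\cL(k,\sigma)\,(t/\eps)^{p/2}+\PP[r(A)\le\eps].
\]
\item Assume also that $\mu\{y\le|z|\le y+h\}\le Kh^\alpha+\beta$ for all $y,h>0$, where $0<\alpha\le1$ and $\beta\ge0$. Let $\delta=\min(\alpha,p)/8$. Then, with constants of the same kind, for $0<t\le1/4$,
\[
\PP[\smin(A)\le t]\le CNt^p+C\,\EE\cL(k,\sigma)\,(t^\delta+\sqrt\beta).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The setting of \cite{BD} is model (I) with $p=2\theta$ and $\beta=0$. The second condition in \eqref{moments} then holds for some $K$ by Jensen's inequality. The third is the moment hypothesis of the Kesten--Goldie theorem, which is also used in \cite{BD}. The leading term of our bound on $\PP[\smin^2\le t]$ is $CNt^\theta$, for all $\theta>0$. This matches the upper bound $N^{-1/\theta}$ of \cite{BD}, so there is no transition at $\theta=1$. The parameter $\beta$ allows for the atoms of an empirical measure.
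\end{remark}

For the remaining results $\sigma$ is uniform. The limit theorems concern a deterministic sequence $D=D_N$, under the following assumptions.
\begin{enumerate}
\item[A1.] $|x_i|\le b$ for a constant $b$, and $\frac1N\sum_i\delta_{d_i}$ converges weakly to a measure $\mu_*$.
\item[A2.] $\mu_*$ charges both $\{|z|<1\}$ and $\{|z|>1\}$.
\item[A3.] (Non-resonance.) $\mu_*^{\otimes n}\{(-z_1)\cdots(-z_n)=1\}=0$ for every $n\ge1$.
\end{enumerate}
Assumption A3 holds if $\mu_*$ has no atoms. It also holds for all but countably many rotations of any given measure.

Let $\nu_*$ be the law of $\log|z|$ under $\mu_*$, with mean $m_*$ and variance $v^2>0$. The \emph{drift} is
\[
m_N=\frac1N\log|\det D|\longrightarrow m_* .
\]
If $m_N<0$ and $N$ is large, there is a unique $p_N>0$ with $\frac1N\sum_i|d_i|^{p_N}=1$. If $m_*<0$, let $p_*>0$ solve $\int|z|^{p_*}d\mu_*=1$. In that case take $z_1,z_2,\dots$ i.i.d.\ with law $\mu_*$, set $R_*^2=1+\sum_{j\ge1}|z_1\cdots z_j|^2$, and define
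\[
G=\EE\big[R_*^{p_*}-(R_*^2-1)^{p_*/2}\big]\in(0,\infty),\qquad
\kappa=\frac{G^2}{p_*\int|z|^{p_*}\log|z|\,d\mu_*}.
\]
We write $\Rightarrow$ for convergence in law and $\mathcal E$ for an exponential variable of mean one.

\begin{theorem}\label{noncritical}
Assume A1--A3 and $\sqrt N\,m_N\to-\infty$.
\begin{enumerate}
\item If $m_*<0$, the sequence $N\smin(A)^{p_N}$ is tight in $(0,\infty)$. If moreover $\nu_*$ is non-arithmetic, that is, not carried by any $c\Z$, then
\[
\kappa\,N\,\smin(A)^{p_N}\Rightarrow\mathcal E .
\]
\item If $m_*=0$, then $p_N\sim2|m_N|/v^2$ and
\[
p_N|m_N|\,N\,\smin(A)^{p_N}\Rightarrow\mathcal E .
\]
\end{enumerate}
If instead $\sqrt N\,m_N\to+\infty$, the same holds with all parameters computed from $D^{-1}$.
\end{theorem}

In the remaining window the limit is described by the \emph{highest barrier} of a path $f$, defined on an interval of $\R$ or of $\Z$:
\[
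H(f)=\sup_{t_1\le t_2\le t_3}\min\big(f(t_2)-f(t_1),\,f(t_2)-f(t_3)\big).
\]
Let $W^a$ be a Brownian bridge from $0$ to $a$ on $[0,1]$, and let $F_a(h)=\PP[H(W^a)\le h]$.

\begin{theorem}\label{critical}
Assume A1--A3 and $\sqrt N\,m_N/v\to a\in\R$. Then
\[
\frac{\log(1/\smin(A))}{v\sqrt N}\Rightarrow H(W^a).
\]
The limit laws satisfy, for all $a\in\R$ and $h,\lambda>0$,
\begin{equation}\label{laplace}
\int_0^\infty e^{-\lambda^2t/2}\,\frac{e^{-a^2/(2t)}}{\sqrt{2\pi t}}\,F_{a/\sqrt t}\Big(\frac h{\sqrt t}\Big)\,dt=\frac{\tanh(\lambda h)}{\lambda}\,e^{-|a|\lambda\coth(\lambda h)} .
\end{equation}
For $a=0$, and in particular when $|\det D|=1$, the limit is the Kolmogorov distribution
\[
F_0(h)=\sum_{k\in\Z}(-1)^ke^{-2k^2h^2}.
\]
\end{theorem}

This rests on a statement that holds for every $N$ and needs none of A1--A3.

\begin{theorem}\label{identity}
Let $D$ be any invertible diagonal matrix and let $\sigma$ be uniform. Let $S=(S_0,\dots,S_N)$ be the partial sums of $x_1,\dots,x_N$ taken in a uniform random order. There is a function $H_\sigma$ of $\sigma$ and $D$ that has exactly the law of $H(S)$ and satisfies
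\[
\frac{e^{H_\sigma}-1}2\le\frac1{\smin(A)}\le\frac{Ne^{H_\sigma}}{r(A)} .
\]
\end{theorem}

The first part of the next corollary tells when, under A1--A3, a polynomial lower bound of Rudelson--Vershynin type holds. The second part returns to i.i.d.\ entries.

\begin{corollary}\label{cor}\
\begin{enumerate}
\item Assume A1--A3. If $m_*\ne0$, then $\PP[\smin(A)\ge N^{-C}]\to1$ for some $C$. If $m_*=0$, this probability tends to $0$ for every $C$.
\item Let the $d_i$ be i.i.d.\ and independent of the uniform permutation $\sigma$, with a law $\mu_*$ that is carried by $\{e^{-b}\le|z|\le e^b\}$ and satisfies A2 and A3. If $m_*<0$, Theorem~\ref{noncritical}(1) holds with $p_*$ in place of $p_N$. If $m_*=0$, then for $h>0$ and a standard Gaussian variable $g$,
\[
\PP\big[\smin(A)<e^{-hv\sqrt N}\big]\longrightarrow4\sum_{k\ge1}(-1)^{k-1}k\,\PP[|g|>2kh].
\]
\end{enumerate}
\end{corollary}

\begin{example}
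Let $|\omega|=1$, with $\omega$ not a root of unity. Let a proportion $q_N$ of the entries equal $2\omega$, and let the others equal $\omega/2$. If $q_N\to q\in(0,1/2)$, then $\smin(A)$ has order $N^{-1/p_N}$, where $2^{p_N}=(1-q_N)/q_N$. If $q_N=1/2$, then $\log_2(1/\smin(A))/\sqrt N$ converges in law to the Kolmogorov distribution.

If instead $\omega=1$, any $2$-cycle carrying two different entries makes $A$ singular. This event has probability bounded away from zero, so A3 cannot simply be dropped.
\end{example}

\begin{remark}
We prove nothing about non-diagonal $D$. When $m_*\ne0$ and $\nu_*$ is arithmetic, we obtain the exact order of $\smin(A)$ but no limit law.
\end{remark}

\subsection{Organization of the paper}
Section~\ref{secCD} inverts $A$ cycle by cycle and controls the resonant cycles. Section~\ref{secDB} contains the deterministic norm estimates. Theorem~\ref{tail} is proved in Section~\ref{secTail} and Theorem~\ref{noncritical} in Section~\ref{secNC}. Theorems~\ref{identity} and~\ref{critical} and Corollary~\ref{cor} are proved in Section~\ref{secCrit}. The estimates on random walks with independent steps are collected in Appendix~\ref{app}. The letters $c,C$ denote positive constants that may change from line to line.

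\section{Cycle decomposition}\label{secCD}

\subsection{The inverse along a cycle}
After relabelling, $A$ is the direct sum of blocks $A_\cC$ indexed by the cycles of $\sigma$. Hence
\[
1/\smin(A)=\|A^{-1}\|=\max_\cC\|A_\cC^{-1}\|,
\]
with the value $\infty$ for a singular matrix.

Fix a cycle of length $n$, and number its elements $1,\dots,n$ in cyclic order, modulo $n$. We view $x_l$ as a \emph{letter} written on the edge from vertex $l-1$ to vertex $l$. The \emph{arc} $(j,i]$ consists of the letters met in going from vertex $j$ to vertex $i$. It has between $0$ and $n-1$ letters. The sum of the letters of an arc $J$ is written $x(J)$.

The equation $A_\cC f=y$ reads $f_{i+1}=y_i-d_if_i$. Iterating it $n$ times gives a form of the inversion formula of \cite{BD}:
\begin{equation}\label{inverse}
A_\cC^{-1}(i+1,j)=\frac1{1-\Pi_\cC}\prod_{l\in(j,i]}(-d_l).
\end{equation}
Let $B_\cC$ be the matrix with entries $B_\cC(i,j)=e^{x((j,i])}$. Then
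\begin{equation}\label{AB}
\|A_\cC^{-1}\|\le\frac{\|B_\cC\|}{|1-\Pi_\cC|}\le\frac{\|B_\cC\|}{r(\cC)},\qquad \|B_\cC\|\le n\max_Je^{x(J)} .
\end{equation}

The next lemma exchanges positive and negative drift.

\begin{lemma}\label{duality}
The matrix $\hat A=D^{-1}+M_{\sigma^{-1}}$ is invertible if and only if $A$ is. In that case $\big|\|A^{-1}\|-\|\hat A^{-1}\|\big|\le1$.
\end{lemma}

\begin{proof}
With $M=M_\sigma$ we have $\hat A=M^{-1}AD^{-1}$. Therefore
\[
\hat A^{-1}=(A-M)A^{-1}M=M-MA^{-1}M,
\]
and $M$ is unitary.
\end{proof}

A conjugation-invariant $\sigma$ can be sampled by first drawing its cycle lengths, and then writing the labels $1,\dots,N$ into the cycles in an independent uniform order. For fixed $D$ and given cycle lengths, the letters are thus drawn without replacement from $x_1,\dots,x_N$.

\subsection{Resonant cycles}

\begin{lemma}\label{resonance}
Under A1--A3, for uniform $\sigma$, $\lim_{\eps\to0}\limsup_{N\to\infty}\PP[r(A)\le\eps]=0$.
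\end{lemma}

\begin{proof}
A given set of $n$ labels is the support of a cycle with probability $\frac1n\binom Nn^{-1}$. Hence
\[
\PP[r(A)\le\eps]\le\sum_{n\le N}\frac{\pi_n}n,
\]
where $\pi_n$ is the probability that $n$ entries drawn without replacement give $r\le\eps$. For fixed $n$ the law of this sample converges to $\mu_*^{\otimes n}$. By A3, $\limsup_N\pi_n$ tends to $0$ with $\eps$.

It therefore suffices to show that, for $\eps\le1/2$ and large $N$,
\begin{equation}\label{LO}
\pi_n\le C(1+n')^{-1/2},\qquad n'=\min(n,N-n).
\end{equation}
Indeed, the terms with $n>n_0$ then contribute at most $Cn_0^{-1/2}$.

Let $Y_1,\dots,Y_N$ be the $x_i$ in uniform order, so that $\pi_n\le\PP[|Y_1+\dots+Y_n|\le\log2]$. We may assume $n'\ge1$. By A2 there is $c>0$ such that each event $\{|Y_j-Y_{n+j}|\ge c\}$, $j\le n'$, has probability at least $c$. Their covariances are $O(1/N)$, because four draws with and without replacement are within $6/N$ in total variation. By Chebyshev's inequality, at least $cn'/2$ of these events occur, except with probability at most $C/n'$.

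Now exchange each pair $(Y_j,Y_{n+j})$ independently with probability $1/2$. This preserves the law of $Y$. Conditionally on the original $Y$, the new sum is a constant plus $\frac12\sum_j\pm(Y_j-Y_{n+j})$, with independent fair signs. Erd\H os \cite{Er} proved that a randomly signed sum of $k$ real numbers of modulus at least $c$ falls in a given open interval of length $2c$ with probability at most $2^{-k}\binom k{\lfloor k/2\rfloor}\le k^{-1/2}$. This gives \eqref{LO}.
\end{proof}

\section{Deterministic bounds}\label{secDB}

Let $w=(x_1,\dots,x_n)$ be any finite word of real letters, with partial sums $S_0=0,S_1,\dots,S_n$. Define
\begin{gather*}
\Gamma(w)=\big\|(e^{S_i-S_j}\mathbf 1_{j\le i})_{0\le i,j\le n}\big\|,\qquad \Delta(w)=\max_{j\le i}(S_i-S_j),\\
L_k^2=\sum_{j=0}^ke^{2(S_k-S_j)},\qquad R_k^2=\sum_{i=k}^ne^{2(S_i-S_k)},\qquad Z(w)=\max_{0\le k\le n}L_kR_k .
\end{gather*}
All these quantities are nondecreasing in each letter. With the conventions $L_{-1}=R_{n+1}=1$ and $e^{x_0}=e^{x_{n+1}}=0$, put
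\[
\chi_k=(1+e^{2x_k})^{1/2}(1+e^{2x_{k+1}})^{1/2}.
\]

\begin{lemma}\label{det}\
\begin{enumerate}
\item $Z\le\Gamma\le2Z$ and $\Gamma\le(n+1)e^\Delta$.
\item $\Gamma^2\le\sum_{i\le n}L_i^2$, and for each $0\le k\le n$,
\[
\Gamma(w)\le L_kR_k+\Big(\sum_{0\le i<k}L_i^2\Big)^{1/2}+\Gamma(x_{k+1},\dots,x_n).
\]
\item If $k$ maximizes $L_kR_k$, then
\[
Z\le\chi_kL_{k-1}R_{k+1}\qquad\text{and}\qquad \chi_k^{-1}\le L_{k-1}/R_{k+1}\le\chi_k .
\]
\item If $w$ is read along an arc of a cycle $\cC$, then $\|A_\cC^{-1}\|\ge Z(w)/|1-\Pi_\cC|$.
\end{enumerate}
\end{lemma}

\begin{proof}
The entries with $j\le k\le i$ form a submatrix of rank one and norm $L_kR_k$. This gives $Z\le\Gamma$. The same observation applied to \eqref{inverse} gives (4).

The discrete weighted Hardy inequality \cite{Muck,Mic} says that, for positive $a_i,b_j$, the matrix $(a_ib_j\mathbf 1_{j\le i})$ has norm at most $2\max_k(\sum_{i\ge k}a_i^2)^{1/2}(\sum_{j\le k}b_j^2)^{1/2}$. Thus $\Gamma\le2Z$. The last bound in (1) holds because every entry is at most $e^\Delta$.

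For (2), note that row $i$ has Euclidean norm $L_i$. This gives the first bound. For the second, split the entries according to whether $j\le k\le i$, or $i<k$, or $j>k$.

For (3), the recursions $L_k^2=1+e^{2x_k}L_{k-1}^2$ and $R_{k-1}^2=1+e^{2x_k}R_k^2$ yield
\[
(L_kR_k)^2-(L_{k-1}R_{k-1})^2=R_k^2-L_{k-1}^2,\qquad 1\le k\le n.
\]
At a maximizer we therefore have $L_{k-1}\le R_k$ and $R_{k+1}\le L_k$. By our conventions this is also true at the endpoints. The recursions also give $L_k\le(1+e^{2x_k})^{1/2}L_{k-1}$ and $R_k\le(1+e^{2x_{k+1}})^{1/2}R_{k+1}$. Both claims follow.
\end{proof}

Part (3) is what removes the logarithm. A product of two independent variables with tails $y^{-p}$ has tail of order $y^{-p}\log y$. The factor $\log y$ disappears if the two variables are required to be comparable.

\section{Proof of Theorem~\ref{tail}}\label{secTail}

In this section constants depend only on $p$ and $K$. Sampling without replacement is negatively associated \cite{JP}. We use two known consequences, the first from \cite{JP} and the second from \cite{CV}.

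\begin{lemma}\label{NA}
Let $Y=(Y_1,\dots,Y_n)$ be drawn without replacement, and $X=(X_1,\dots,X_n)$ with replacement, from the same finite list of real numbers.
\begin{enumerate}
\item If $f_1,\dots,f_k$ are nonnegative nondecreasing functions of disjoint sets of coordinates, then $\EE\prod_jf_j(Y)\le\prod_j\EE f_j(Y)$.
\item If $f$ is supermodular, that is, $f(y\vee y')+f(y\wedge y')\ge f(y)+f(y')$ for all $y,y'$, then $\EE f(Y)\le\EE f(X)$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{gammatail}
Assume \eqref{moments}. Let $w$ consist of $n\ge0$ letters, drawn without replacement in model (F) and independently in model (I). Then $\PP[\Gamma(w)\ge u]\le C(n+1)u^{-p}$ for all $u>0$.
\end{lemma}

\begin{proof}
Let $q=\min(p/2,2)$ and $V=\sum_{j=0}^ne^{qS_j}$, so that $R_0^q\le V$. For independent letters, apply Lemma~\ref{series} to the letters multiplied by $q/2$, with exponent $2p/q$. It gives $\PP[V\ge y]\le Cy^{-p/q}$. Since $p/q\ge2$, integration yields
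\[
\EE(V-y)_+\le Cy^{1-p/q}.
\]
The function $V$ of the letters is nondecreasing and has nonnegative mixed second derivatives. A nondecreasing convex function of $V$, such as $(V-y)_+$, is therefore supermodular. By Lemma~\ref{NA}(2), the last bound also holds in model (F). In both models we obtain $\PP[V\ge2y]\le Cy^{-p/q}$. By exchangeability of the letters,
\begin{equation}\label{LRtail}
\PP[L_k\ge y]+\PP[R_k\ge y]\le Cy^{-p}\qquad\text{for all $k$ and all }y>0.
\end{equation}

Suppose $\Gamma\ge u$, and let $k$ be as in Lemma~\ref{det}(3). Choose integers $a\ge0$ and $i$ with $2^a\le\chi_k<2^{a+1}$ and $4^i\le L_{k-1}/R_{k+1}<4^{i+1}$. Then $|i|\le a+1$ and $L_{k-1}R_{k+1}\ge2^{-a-2}u$. Hence
\[
\chi_k\ge2^a,\qquad L_{k-1}^2\ge4^i2^{-a-2}u,\qquad R_{k+1}^2\ge4^{-i-1}2^{-a-2}u .
\]
For given $k,a,i$, these are increasing events that depend on disjoint sets of letters. By independence or Lemma~\ref{NA}(1), and by \eqref{LRtail}, they all occur with probability at most $C2^{ap}u^{-p}\,\PP[\chi_k\ge2^a]$. Summing over $i$, $a$ and $k$ gives
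\[
\PP[\Gamma\ge u]\le Cu^{-p}\sum_{k=0}^n\EE\big[\chi_k^p(1+\log\chi_k)\big].
\]
The function $y^p(1+\log y)$ is increasing and submultiplicative on $[1,\infty)$. So each expectation is bounded, by \eqref{moments} and independence or Lemma~\ref{NA}(1).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tail}]
Condition on the cycle lengths in model (F), and on $\sigma$ in model (I). Consider a cycle $\cC$ of length $n$. Let $\rho=1-1/K$. By the Cauchy--Schwarz inequality, the moments of $|z|$ of orders $p/4$ and $3p/4$ under $\mu$ are at most $\rho^{1/2}$. In both models, the mean of a product of positive powers of distinct $|d_l|$ is at most the product of the means.

Suppose that $\smin(A_\cC)\le t$ and $r(\cC)>\eps$. By \eqref{AB}, one of the following holds:
\[
\text{(a)}\quad\|B_\cC\|\ge\frac1{2t};\qquad\qquad\text{(b)}\quad|\Pi_\cC|>\frac12\ \text{ and }\ \|B_\cC\|\ge\frac\eps t .
\]
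There are at most $n^2$ arcs. So (b) has probability at most
\[
\sum_J\EE\Big[\Big(\frac{nt\,e^{x(J)}}{\eps}\Big)^{p/2}(2|\Pi_\cC|)^{p/4}\Big]\le Cn^{2+p/2}\rho^{n/2}(t/\eps)^{p/2}.
\]
For (a), let $w$ and $w'$ be the words of $n-1$ letters obtained by deleting from the cycle the letter $n$ and the letter $\lceil n/2\rceil$, respectively. An arc containing both deleted letters has at least $n/2$ letters. Hence
\[
\|B_\cC\|\le\Gamma(w)+\Gamma(w')+n\max_{|J|\ge n/2}e^{x(J)} .
\]
By Lemma~\ref{gammatail} and Markov's inequality, (a) has probability at most $Cnt^p+Cn^{2+p/2}\rho^{n/2}t^{p/2}$. Summing over the cycles proves (1).

For (2), note that $r(\cC)\le\eps$ implies $1-\eps\le|\Pi_\cC|\le(1-\eps)^{-1}$. This has probability at most $C\rho^n$, by Markov's inequality.

For a second bound, condition on $n-1$ entries of the cycle. The modulus of the last entry must then lie in an interval $[y,(1+6\eps)y]$. The $\mu$-measure of the corresponding annulus is at most $K(6\sqrt\eps)^\alpha+\beta$ if $y\le\eps^{-1/2}$. Otherwise it is at most $y^{-p}\le\eps^{p/2}$. In both models the conditional law of the last entry is at most $\frac N{N-n+1}\mu\le n\mu$. Thus $\PP[r(\cC)\le\eps]\le Cn(\eps^{4\delta}+\beta)$.

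The geometric mean of the two bounds gives $\PP[r(\cC)\le\eps]\le Ce^{-kn}(\eps^{2\delta}+\sqrt\beta)$. Sum over the cycles and take $\eps=\sqrt t$ in (1).
\end{proof}

\section{The non-critical case}\label{secNC}

We now prove Theorem~\ref{noncritical}. Assumptions A1--A3 are preserved by $D\mapsto D^{-1}$, and $\sigma^{-1}$ is uniform. The conclusions imply that $\|A^{-1}\|\to\infty$ in probability, and the exponents $p_N$ are bounded. By Lemma~\ref{duality} it is therefore enough to treat $\sqrt N\,m_N\to-\infty$.

Let $\nu_N=\frac1N\sum_i\delta_{x_i}$. We use the notation of Section~\ref{arrays}. In particular we write $m,p$ for $m_N,p_N$, and
\[
\Lambda=\log(Np^2)\to\infty,\qquad \ell=\lceil\Lambda^3/p^2\rceil .
\]
The relation $p\sim2|m|/v^2$ for $m_*=0$ is proved there. Let $u=u_N$ be a sequence with $u^p\asymp e^\Lambda$.

\subsection{Comparison with independent letters}
We enclose the letters between two i.i.d.\ sequences, using ranks as in H\'ajek \cite{Haj}. We may assume $x_1\le\dots\le x_N$. Put $Q(s)=x_{\lceil Ns\rceil}$ for $0<s\le1$, and extend $Q$ by $x_1$ on the left and by $x_N$ on the right.

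Let $U_1,\dots,U_N$ be i.i.d.\ uniform on $[0,1]$ and independent of the cycle lengths. Their ranks $\varrho_1,\dots,\varrho_N$ form a uniform order of the labels, which we use to fill the cycles. The letter in position $i$ is then $Y_i=Q(\varrho_i/N)$. Define
\[
X_i^\pm=Q(U_i\pm\delta_N),\qquad \delta_N=\Lambda/\sqrt N\to0 .
\]
The number $\varrho_i/N$ is the value at $U_i$ of the empirical distribution function of the $U_j$. The uniform distance of this function from the identity is $O(N^{-1/2})$ in probability. So, with probability tending to one,
\begin{equation}\label{sandwich}
X_i^-\le Y_i\le X_i^+\qquad\text{for all }i.
\end{equation}

Each sequence $X^\pm$ is i.i.d., with a law $\nu_N^\pm$ within $\delta_N$ of $\nu_N$ in total variation. Passing to $\nu_N^\pm$ changes the function $\psi_N$ of Section~\ref{arrays} by $O(\delta_N)$. The corresponding parameters therefore satisfy $m^\pm=m+O(\delta_N)$ and $p^\pm=p+O(\delta_N)$. Since $\delta_N/p=\Lambda e^{-\Lambda/2}$, $|m|\asymp p$ and $\log u=O(\Lambda/p)$,
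\begin{equation}\label{same}
m^\pm\sim m,\qquad p^\pm\sim p,\qquad u^{p^\pm}\sim u^p .
\end{equation}
Thus the results of Section~\ref{arrays} apply to $\nu_N^\pm$ and give the same asymptotics as for $\nu_N$.

\subsection{Proof of Theorem~\ref{noncritical}}
Call a cycle \emph{short} if its length is less than $2\ell$, and \emph{long} otherwise. The total length of the short cycles has mean at most $2\ell$. With probability tending to one it is at most $\Lambda\ell=o(N)$. The estimates for $X^\pm$ below are uniform over all cycle lengths with this property.

Divide each long cycle into at least two \emph{blocks} of consecutive vertices, each with between $\ell$ and $2\ell$ vertices. A block with $n+1$ vertices carries a word of $n$ letters. Consecutive blocks are separated by one \emph{joining} letter. The blocks carry $(1-o(1))N$ letters in total, and there are at most $N/\ell\le e^\Lambda\Lambda^{-3}$ of them. For a block $I$, let $S(I)$, $L(I)$ and $R(I)$ be the quantities $S_n$, $L_n$ and $R_0$ of its word.

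Fix a small $\eps>0$. We claim that the following hold with probability tending to one.
\begin{enumerate}
\item[(i)] Every block satisfies $e^{S(I)+b}\le u^{-2}$, $L(I)\le u$ and $R(I)\le u$.
\item[(ii)] If the block $I'$ follows $I$, then $e^bL(I)R(I')\le\eps u$.
\item[(iii)] The word obtained by listing all short cycles one after another has $\Delta\le\frac14\log u$.
\end{enumerate}
By \eqref{sandwich} and monotonicity, it suffices to check this for the letters $X^+$.

For a given block, (i) fails with probability at most $Ce^{2\Lambda-c\Lambda^3}+Ce^{-\Lambda}$, by \eqref{params}, Markov's inequality and Lemma~\ref{uniformtail}(1). In (ii), the variables $L(I)$ and $R(I')$ are independent. Conditioning on one of them and using Lemma~\ref{uniformtail}(1) and \eqref{truncated}, we see that (ii) fails for a given pair with probability $O(\Lambda e^{-\Lambda})$. Union bounds prove (i) and (ii). Finally, by Lemma~\ref{rise}, (iii) fails with probability $O(\Lambda^4e^{-\Lambda/4})$.

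An arc of a short cycle is a union of at most two intervals of the word in (iii). Hence $\|B_\cC\|\le2\ell\sqrt u$ for every short cycle. By Lemma~\ref{resonance}, $r(A)\ge u^{-1/4}$ with probability tending to one. Then \eqref{AB} and \eqref{scales} give $\|A_\cC^{-1}\|\le2\ell u^{3/4}\le\eps u$ for all short cycles.

For a long cycle, (i) gives $|\Pi_\cC|\le u^{-2}$. Write $B_\cC=\sum_{k\ge0}B^{(k)}$, where $B^{(k)}$ keeps the entries whose arc contains exactly $k$ joining letters. The matrix $B^{(0)}$ is block diagonal, and its norm is the largest $\Gamma(I)$ in the cycle.

For $k\ge1$, the matrix $B^{(k)}$ maps each block $I$ into the block $I'$ lying $k$ steps further. Its norm is the largest norm of these pieces. Each piece is entrywise bounded by a rank-one matrix of norm at most $e^bL(I)R(I')u^{-2(k-1)}$. So $\|B^{(1)}\|\le\eps u$ by (ii), and $\sum_{k\ge2}\|B^{(k)}\|\le C$ by (i).

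Combine this with \eqref{AB}, Lemma~\ref{det}(4) and \eqref{sandwich}. With probability tending to one,
\begin{equation}\label{reduction}
(1-\eps)\max_IZ^-(I)\le\|A^{-1}\|\le(1+\eps)\Big(\max_I\Gamma^+(I)+2\eps u\Big).
\end{equation}
Here the superscripts indicate that the letters $X^\pm$ are used. Given the cycle lengths, each maximum is over independent variables.

Suppose that $m_*=0$, or that $m_*<0$ and $\nu_*$ is non-arithmetic. Let $\kappa_N=p|m|$ in the first case and $\kappa_N=\kappa$ in the second. Given $y>0$, choose $u^p=\kappa_NN/y$. By Lemma~\ref{block} and \eqref{same}, for fixed $\lambda>0$ each maximum in \eqref{reduction} is at most $\lambda u$ with probability
\[
\exp\big(-(1+o(1))\kappa_NN(\lambda u)^{-p}\big)=\exp(-y\lambda^{-p})+o(1).
\]
Since $p$ is bounded, $\lambda^{-p}\to1$ uniformly in $N$ as $\lambda\to1$. Letting $\eps\to0$ in \eqref{reduction}, we obtain
\[
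\PP[\kappa_NN\smin(A)^p\ge y]=\PP[\|A^{-1}\|\le u]\longrightarrow e^{-y}.
\]

If $m_*<0$ and $\nu_*$ is arithmetic, choose $u^p=N/y$. The two-sided bounds of Lemma~\ref{block} show in the same way that all limit points of $\PP[N\smin(A)^p\ge y]$ lie in $[e^{-Cy},e^{-cy}]$, with $c,C$ independent of $y$. This is the asserted tightness. \qed

\section{The critical case}\label{secCrit}

\subsection{Proof of Theorem~\ref{identity}}
For a cycle $\cC$ whose letters have sum $\Sigma$, define
\[
H_\cC=\max_Jx(J)-\max(\Sigma,0),\qquad H_\sigma=\max_\cC H_\cC .
\]
Here $J$ runs over the arcs and also over the whole cycle, so that $H_\cC\ge0$. By \eqref{inverse}, the entries of $A_\cC^{-1}$ have moduli $e^{x(J)-\max(\Sigma,0)}/r(\cC)$, where $J$ runs over the arcs. This gives the upper bound in the theorem. If $H_\cC>0$, the maximum is not attained at the whole cycle, and some entry has modulus at least $e^{H_\cC}/2$. This gives the lower bound.

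The identity in law is proved by a rearrangement in the tradition of Spitzer's combinatorial lemma \cite{Sp}. For a given permutation or order, $H_\sigma$ and $H(S)$ are continuous in $(x_1,\dots,x_N)$. We may therefore assume that the $x_i$ are linearly independent over $\mathbb Q$, so that there are no ties.

Call a nonempty word of distinct labels \emph{descending} if its sum is negative while all its proper nonempty prefixes have positive sums. Its \emph{height} is its largest prefix sum, the empty prefix included. Call a word \emph{ascending} if it becomes descending when it is reversed and the signs of its letters are changed. Its height is the height of that descending word. We decompose both orders and permutations into such words.

\emph{Orders.} Let $k^*$ be the time at which $S$ is minimal. Cut the order at the times $k$ such that $S_k<S_j$ for all $j<k$, and at the times $k$ such that $S_k<S_j$ for all $j>k$. This gives a sequence of descending words ending at $k^*$, followed by a sequence of ascending words. Conversely, any concatenation of this form is cut back into the same words.

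If $t_2\le k^*$ in the definition of $H(S)$, the best choice of $t_3$ is $k^*$, and the best value is $S_{t_2}-\min_{j\le t_2}S_j$. The case $t_2\ge k^*$ is symmetric. Hence $H(S)$ is the largest height of the words.

\emph{Permutations.} Take a cycle with $\Sigma<0$, extend its letters periodically, and let $(S_j)_{j\in\Z}$ be their partial sums. Then $S_j\to\mp\infty$ as $j\to\pm\infty$. The set of $k$ such that $S_k<S_j$ for all $j<k$ is therefore nonempty, and it is periodic. Cutting at these times writes the cycle as a cyclic concatenation of descending words. Conversely, any cyclic concatenation of descending words has negative sum and is cut back into the same words.

Adding a full period to an interval decreases its sum. So $H_\cC=\max_i(S_i-\min_{j\le i}S_j)$, which is the largest height of the words.

If $\Sigma>0$, passing to complementary arcs gives $H_\cC=\max_J(-x(J))$. Reversal and change of signs then give the same conclusions with ascending words. Thus $H_\sigma$ is the largest height among all the words of $\sigma$.

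\emph{Counting.} Fix a family of $a$ descending and $a'$ ascending words that uses each label exactly once. It arises from exactly $a!\,a'!$ orders. It also arises from exactly $a!\,a'!$ permutations. Indeed, such a permutation is specified by giving the successor of each word, that is, by a permutation of the descending words and a permutation of the ascending words. So the family of words has the same law in the two models, and so does its largest height. \qed

\subsection{Proof of Theorem~\ref{critical}}
Since $\smin(A)\le1+e^b$, Theorem~\ref{identity} gives
\begin{equation}\label{logs}
H_\sigma-C\le\log(1/\smin(A))\le H_\sigma+\log N+\log(1/r(A)).
\end{equation}
The last term is bounded in probability, by Lemma~\ref{resonance}.

We use the invariance principle for sampling without replacement \cite[Theorem 24.1]{Bil}. It states that if $\sum_iy_{N,i}=0$, $\sum_iy_{N,i}^2=1$ and $\max_i|y_{N,i}|\to0$, then the partial-sum process of the $y_{N,i}$ in uniform order converges in law to the standard Brownian bridge. Apply it to the centered and normalized $x_i$. It shows that $S_{\lfloor N\cdot\rfloor}/(v\sqrt N)\Rightarrow W^a$. The functional $H$ is positively homogeneous and $2$-Lipschitz for the supremum norm. The convergence in Theorem~\ref{critical} now follows from Theorem~\ref{identity} and \eqref{logs}.

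To compute the limit law, consider a simple random walk stopped at an independent geometric time. Choose $\gamma>0$, put $z=1/(2\cosh\gamma)$, and give each path with $n$ steps the probability $(1-2z)z^n$. Call $z^n$ the weight of the path.

Let $f_k$ be the total weight of the paths that start at $0$, never exceed $k$, and end at their first visit to $-1$. Then $f_{-1}=0$ and $f_k=z+zf_{k-1}f_k$ for $k\ge0$. By induction,
\[
f_k=\frac{\sinh((k+1)\gamma)}{\sinh((k+2)\gamma)} .
\]

Cut an arbitrary path at its first and last visits to its minimum. The first part is a sequence of first-passage pieces, each descending by one. The last part is the time reversal of such a sequence. The middle part starts and ends at the minimum. We have $H\le k$ exactly when each piece rises by at most $k$ above its starting point, the pieces of the last part being read backwards. The allowed middle parts have total weight $f_k/z$. Summing two geometric series, we obtain for the endpoint $S_{\rm end}$
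\[
\EE[e^{i\vartheta S_{\rm end}};\,H\le k]=\frac{1-2z}z\,\frac{f_k}{|1-f_ke^{i\vartheta}|^2}.
\]

Take $\gamma=\eps\lambda$, $\vartheta=\eps\xi$ and $k=\lfloor h/\eps\rfloor$, and let $\eps\to0$. Then $1-2z\sim\eps^2\lambda^2/2$ and $f_k=1-\eps\lambda\coth(\lambda h)+o(\eps)$. Let $W$ be a standard Brownian motion and $\zeta$ an independent exponential time of rate $\lambda^2/2$. Donsker's theorem gives
\begin{equation}\label{fourier}
\EE\big[e^{i\xi W_\zeta};\,H(W|_{[0,\zeta]})\le h\big]=\frac{\lambda^2}{\lambda^2\coth^2(\lambda h)+\xi^2}.
\end{equation}
This is obtained first for all but countably many $h$, and then for all $h>0$ by right continuity.

Condition on $(\zeta,W_\zeta)$, use Brownian scaling, and invert the Fourier transform in $\xi$. This gives \eqref{laplace} for each $h$ and almost every $a$. Bridges of the same duration with endpoints $a$ and $a'$ can be coupled so that their barriers differ by at most $2|a-a'|$. Apply \eqref{laplace} at the levels $h\pm\eps$ along good values $a'\to a$, and then let $\eps\to0$. Since the right side is continuous, \eqref{laplace} holds for every $a$.

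Finally,
\[
\frac{\tanh(\lambda h)}\lambda=\sum_{k\in\Z}(-1)^k\frac{e^{-2|k|\lambda h}}\lambda
=\int_0^\infty\frac{e^{-\lambda^2t/2}}{\sqrt{2\pi t}}\sum_{k\in\Z}(-1)^ke^{-2k^2h^2/t}\,dt .
\]
Uniqueness of Laplace transforms and right continuity identify $F_0$. \qed

\subsection{Proof of Corollary~\ref{cor}}
(1) The case $m_*\ne0$ follows from Theorem~\ref{noncritical}(1). If $m_*=0$, pass to a subsequence along which $\sqrt N\,m_N$ converges in $[-\infty,\infty]$. If the limit is finite, use Theorem~\ref{critical} and the fact that $H(W^a)>0$ almost surely. If it is infinite, Theorem~\ref{noncritical}(2) shows that $p_N\log(1/\smin(A))-\Lambda$ is tight. It remains to note that $\Lambda/(p_N\log N)\to\infty$. This is clear when $p_N\le N^{-1/4}$. Otherwise $\Lambda\ge\frac12\log N$, while $p_N\to0$.

(2) Assumptions A1--A3 hold for almost every realization of the $d_i$. If $m_*<0$, apply Theorem~\ref{noncritical}(1) conditionally on them. In the notation of Section~\ref{arrays}, $|p_N-p_*|\le C|\psi_N(p_*)|$, which is $O(N^{-1/2})$ in probability. Since $\log\smin(A)=O(\log N)$ in probability, $p_N$ may be replaced by $p_*$.

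If $m_*=0$, the process $S$ of Theorem~\ref{identity} is, unconditionally, a centered random walk with i.i.d.\ steps. By \eqref{logs}, Lemma~\ref{resonance} and Donsker's theorem,
\[
\log(1/\smin(A))/(v\sqrt N)\Rightarrow H(W|_{[0,1]}).
\]
Taking $\xi=0$ in \eqref{fourier} gives
\[
\PP[H(W|_{[0,\zeta]})>h]=\frac1{\cosh^2(\lambda h)}=4\sum_{k\ge1}(-1)^{k-1}k\,e^{-2k\lambda h}.
\]
Since $e^{-2k\lambda h}=\PP[|W_\zeta|>2kh]$, uniqueness of Laplace transforms gives the stated formula. \qed

\appendix
\section{Random walks with negative, possibly vanishing, drift}\label{app}

In this appendix $X_1,X_2,\dots$ are i.i.d., $S_j=X_1+\dots+X_j$, and
\[
R^2=\sum_{j\ge0}e^{2S_j}.
\]
For a finite word of such letters, each $L_k$ and each $R_k$ is stochastically dominated by $R$.

\subsection{An upper bound for the tail of $R$}

\begin{lemma}\label{series}
Assume that $p>0$, $\EE e^{pX_1}\le1$ and $\EE e^{pX_1/2}\le\rho<1$. For an integer $h\ge0$, let $\eta(h)=\sum_{k>h}e^{pk}\rho^{\lfloor e^k/5\rfloor}$. Then for all $y>0$,
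\[
\PP\Big[\sum_je^{2S_j}\mathbf 1_{S_j<\log y-h}\ge y^2\Big]\le\eta(h)y^{-p},\qquad
\PP[R\ge y]\le(e^{ph}+\eta(h))y^{-p}.
\]
\end{lemma}

\begin{proof}
Let $N_s$ be the number of $j\ge0$ with $S_j\ge s$, and let $\tau$ be the first such $j$. If $N_s>n$, then $S_j\ge s$ for some $j\ge\tau+n$. Apply the maximal inequality to the supermartingale $e^{pS_j/2}$, from time $\tau+n$ on. Given the past up to $\tau$, this event has probability at most
\[
\rho^ne^{p(S_\tau-s)/2}\le\rho^ne^{p(S_\tau-s)}.
\]
Optional stopping gives $\EE[e^{pS_\tau};\tau<\infty]\le1$. Hence $\PP[N_s>n]\le\rho^ne^{-ps}$.

Outside an event of probability at most $\eta(h)y^{-p}$, we therefore have $N_{\log y-k}\le e^k/5$ for all $k>h$. The sum in the first claim is then at most $y^2\sum_{k\ge1}e^{2-2k}e^k/5<y^2$. For the second claim, add the maximal inequality $\PP[\sup_jS_j\ge\log y-h]\le e^{ph}y^{-p}$.
\end{proof}

\subsection{Step distributions depending on $N$}\label{arrays}
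Let $\nu_*$ be as in the introduction. Let $\nu_N$ be any laws on $[-b,b]$ that converge weakly to $\nu_*$, and whose means $m=m_N$ satisfy $\sqrt N\,m\to-\infty$. The steps $X_j$ now have law $\nu_N$. All statements are for large $N$.

Put $\psi_N(q)=\int q^{-1}(e^{qx}-1)\,d\nu_N(x)$, with $\psi_N(0)=m$. Its derivative
\[
\psi_N'(q)=\int\!\!\int_0^1sx^2e^{qsx}\,ds\,d\nu_N(x)
\]
lies between two positive constants on any given compact interval. By A2, $\psi_N$ has a unique positive zero $p=p_N$, and $\EE e^{pX_1}=1$. Moreover $p\to p_*$, where we set $p_*=0$ if $m_*=0$. The bounds on $\psi_N'$ give
\begin{equation}\label{params}
|m|\asymp p,\qquad \EE e^{pX_1/2}=1+\tfrac p2\psi_N(p/2)\le e^{-cp^2}.
\end{equation}
If $m_*=0$, then $\psi_N'\to v^2/2$ uniformly on $[0,p]$, so $p\sim2|m|/v^2$.

Let $\Lambda=\log(Np^2)$, which tends to infinity, and let $\ell=\lceil\Lambda^3/p^2\rceil$. If $u^p\asymp e^\Lambda$, then
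\begin{equation}\label{scales}
p\log u=\Lambda+O(1),\qquad p\log\ell=O(\log\Lambda),\qquad\text{and hence}\quad \ell=u^{o(1)}.
\end{equation}

We say that we are in a \emph{regular case} if $m_*=0$, or if $m_*<0$ and $\nu_*$ is non-arithmetic. Set
\[
(G_N,C_*)=\big(p|m|,\,1\big)\ \text{ if }m_*=0,\qquad
(G_N,C_*)=\Big(G,\,\frac G{p_*\int xe^{p_*x}d\nu_*}\Big)\ \text{ if }m_*<0 .
\]
The constant $G$ is finite by Lemma~\ref{series}, because
\begin{equation}\label{gbound}
0<y^p-(y^2-1)^{p/2}\le\max(1,p/2)\,y^{p-2}\qquad(y\ge1,\ p>0).
\end{equation}
Thus $G_N\asymp p^2$, and $G_NC_*$ is the constant $\kappa_N$ of Section~\ref{secNC}.

\begin{lemma}\label{uniformtail}\
\begin{enumerate}
\item $c\le y^p\,\PP[R>y]\le C$ for all $y\ge1$.
\item In a regular case, $y^p\,\PP[R>y]\to C_*$ along every sequence $y=y_N\to\infty$.
\end{enumerate}
\end{lemma}

Part (1) has two consequences that we record first. For $y\ge1$ and $n\ge0$,
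\begin{equation}\label{truncated}
\EE\min(R,y)^p\le C(1+p\log y),\qquad \EE\Big(\sum_{j\ge n}e^{2S_j}\Big)^{p/4}\le Ce^{-cp^2n}.
\end{equation}
The first follows by integrating the tail. The second expectation equals $(\EE e^{pX_1/2})^n\,\EE R^{p/2}$, and $\EE R^{p/2}$ is bounded by (1).

\begin{proof}
For $s\ge0$, let $\tau(s)$ be the first time at which $S_j>s$. The stopped martingale $e^{pS_{j\wedge\tau(s)}}$ is bounded, and $S_j\to-\infty$. Hence
\begin{equation}\label{wald}
\EE[e^{pS_{\tau(s)}};\,\tau(s)<\infty]=1 .
\end{equation}
Since $S_{\tau(s)}\le s+b$, the choice $s=\log y$ gives $\PP[R>y]\ge e^{-pb}y^{-p}$.

Suppose $m_*=0$. Apply Lemma~\ref{series} with $\rho=e^{-cp^2}$ and $h=\lceil3\log(1/p)\rceil$. Then $e^{ph}\to1$ and
\[
\eta(h)\le C\sum_{j\ge1}e^{pj}\exp(-ce^j/p)\longrightarrow0.
\]
This proves both claims in this case.

Suppose $m_*<0$. Then $\eta(0)$ is bounded, and $\eta(h)\to0$ as $h\to\infty$, uniformly in $N$. This proves (1).

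For (2) we use the theorem of Kesten and Goldie \cite{Kes}, \cite[Theorem 4.1]{Gol}. Let $V>0$ satisfy $\EE V^\theta=1$ and $\EE V^\theta\log^+V<\infty$ for some $\theta>0$, with $\log V$ non-arithmetic. Let $T$ be independent of $V$ and have the same law as $1+VT$. The theorem states that
\[
\lim_{t\to\infty}t^\theta\,\PP[T>t]=\frac{\EE[(1+VT)^\theta-(VT)^\theta]}{\theta\,\EE[V^\theta\log V]}.
\]
With $T=R_*^2$ and $\theta=p_*/2$, it gives $z^{p_*}\PP[R_*>z]\to C_*$ as $z\to\infty$.

By \eqref{truncated}, $R\Rightarrow R_*$. So, uniformly in $z$,
\[
\PP[R_*>z+1]-o(1)\le\PP[R>z]\le\PP[R_*>z-1]+o(1).
\]
Fix $0<\eps<1/2$. It follows that on any fixed compact interval lying far enough to the right,
\begin{equation}\label{compact}
|z^p\,\PP[R>z]-C_*|\le\eps\qquad\text{for large }N.
\end{equation}

Fix a large integer $h$ and let $\tau=\tau(\log(\eps y)-h-1)$. By Lemma~\ref{series}, $\sum_{j<\tau}e^{2S_j}<(\eps y)^2$ except with probability at most $\eta(h)(\eps y)^{-p}$. On $\{\tau<\infty\}$, the rest of the series equals $e^{2S_\tau}R'^2$, where $R'$ is a copy of $R$ independent of the past. Therefore
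\begin{align*}
\PP[R>y]&\ge\PP[\tau<\infty,\ R'>ye^{-S_\tau}],\\
\PP[R>y]&\le\PP[\tau<\infty,\ R'>(1-\eps)ye^{-S_\tau}]+\eta(h)(\eps y)^{-p}.
\end{align*}
The number $ye^{-S_\tau}$ lies in $[e^{h+1-b}/\eps,\,e^{h+1}/\eps]$, so \eqref{compact} applies to both thresholds if $h$ is large. Using \eqref{wald}, we obtain
\[
C_*-\eps\le y^p\,\PP[R>y]\le(1-\eps)^{-p}(C_*+\eps)+\eta(h)\eps^{-p}.
\]
Let $N\to\infty$, then $h\to\infty$, and then $\eps\to0$.
\end{proof}

\begin{lemma}\label{rise}
For all $n$ and $h$, $\PP[\Delta(X_1,\dots,X_n)\ge h]\le C(1+np^2)e^{-ph}$.
\end{lemma}

\begin{proof}
Let $I_k=-\min_{0\le j\le k}S_j$ and $V_k=S_k+I_k$, so that $\Delta=\max_{k\le n}V_k$. We have
\[
V_k=\max(0,V_{k-1}+X_k)=V_{k-1}+X_k+I_k-I_{k-1}.
\]
The inequality $1\le e^{-y}+y$ gives $e^{pV_k}\le e^{p(V_{k-1}+X_k)}+p(I_k-I_{k-1})$. Hence $e^{pV_k}-pI_k$ is a supermartingale. Stopping when $V_k$ first reaches $h$, we get $e^{ph}\,\PP[\Delta\ge h]\le1+p\,\EE I_n$. Doob's inequality gives $\EE I_n\le n|m|+2b\sqrt n$, and \eqref{params} completes the proof.
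\end{proof}

\begin{lemma}\label{block}
Let $u^p\asymp e^\Lambda$ and $n\asymp\ell$. Let $P_N$ denote either $\PP[Z>u]$ or $\PP[\Gamma>u]$ for the word $(X_1,\dots,X_n)$. All limit points of
\[
\frac{P_N}{G_N\,n\,u^{-p}}
\]
lie in an interval $[c,C]\subset(0,\infty)$ that does not depend on the sequences $u$ and $n$. In a regular case the ratio converges to $C_*$.
\end{lemma}

Since the sequence $n$ is arbitrary, the conclusion is uniform over $n/\ell$ in compact subsets of $(0,\infty)$.

\begin{proof}
By Lemma~\ref{det}(1), Lemma~\ref{rise} and \eqref{scales}, a word of at most $n$ letters satisfies
\begin{equation}\label{crude}
\PP[\Gamma\ge y]\le\Lambda^Cy^{-p}\qquad(y>0).
\end{equation}
Let $T$ be the first $k$ with $L_k>\sqrt u$. Then $\sqrt u<L_T\le C\sqrt u$. Since $L_k\le\Gamma$ for $k\le n$,
\begin{equation}\label{Trare}
\PP[T\le n]\le\Lambda^Cu^{-p/2}\longrightarrow0 .
\end{equation}

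\emph{Step 1.} We show that
\begin{equation}\label{flux}
\EE[L_T^p;\,T\le n]\sim G_Nn .
\end{equation}
Let $g(y)=y^p-(y^2-1)^{p/2}$. The recursion for $L_k$ gives $L_k^p-g(L_k)=e^{pX_k}L_{k-1}^p$. So $L_k^p-\sum_{j=1}^kg(L_j)$ is a martingale, and
\[
\EE[L_T^p;\,T\le n]=1-\EE[L_n^p;\,T>n]+\EE\sum_{k=1}^{T\wedge n}g(L_k).
\]
By \eqref{truncated}, $\EE[L_n^p;T>n]=O(\Lambda)$. This is negligible compared with $G_Nn\asymp\Lambda^3$. It remains to evaluate the last sum.

Suppose $m_*<0$. By \eqref{gbound} and Lemma~\ref{uniformtail}(1), the variables $g(L_k)$ are uniformly integrable, jointly in $k$ and $N$. The variable $L_k^2$ has the law of $\sum_{j\le k}e^{2S_j}$, so \eqref{truncated} gives $L_k\Rightarrow R_*$ as $k,N\to\infty$. Thus $\EE g(L_k)\to G$. By \eqref{Trare} and uniform integrability, the restriction to $k\le T$ changes each term by $o(1)$, uniformly in $k\le n$. This gives \eqref{flux}.

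Suppose $m_*=0$. For $k\ge1$ put
\[
\gamma_k=\log L_k-\log L_{k-1}-X_k=-\tfrac12\log(1-L_k^{-2}).
\]
Since $L_k^2\ge1+e^{-2b}$, we have $0\le\gamma_k\le CL_k^{-2}$. Also $g(L_k)=L_k^p(1-e^{-p\gamma_k})$. If $L_k\le1/p$, this equals $(1+o(1))p\gamma_k$. If $L_k>1/p$, both $g(L_k)$ and $p\gamma_k$ are $O(p^3)$. So, with deterministic error bounds,
\[
g(L_k)=(1+o(1))p\gamma_k+O(p^3).
\]
The sum of the $\gamma_k$ telescopes. By Wald's identity and \eqref{Trare},
\[
\EE\sum_{k=1}^{T\wedge n}\gamma_k=\EE\log L_{T\wedge n}+|m|\,\EE[T\wedge n]=O(\Lambda/p)+(1+o(1))|m|n .
\]
Since $|m|n\asymp\Lambda^3/p$ and $p^3=o(p|m|)$, this gives \eqref{flux}.

\emph{Step 2.} On $\{T<\infty\}$ let $R'^2=\sum_{j\ge T}e^{2(S_j-S_T)}$. Given the past up to $T$, the variable $R'$ has the law of $R$. Define
\[
\Phi(n,\lambda)=\PP[T\le n,\ L_TR'>\lambda u].
\]
For fixed $\lambda>0$, the threshold $\lambda u/L_T$ tends to infinity uniformly. By Lemma~\ref{uniformtail} and \eqref{flux}, the ratio $\Phi(n,\lambda)/(G_Nn(\lambda u)^{-p})$ has its limit points in a fixed interval $[c,C]$. In a regular case it converges to $C_*$.

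\emph{Step 3.} We compare $Z$ and $\Gamma$ with $L_TR'$. Fix $0<\eps<1/4$. By \eqref{scales}, $\sqrt{(n+1)u}\le\eps u$ for large $N$. Lemma~\ref{det}(2) shows that $\Gamma\le\eps u$ if $T>n$, and that
\[
\Gamma\le L_TR'+\eps u+\Gamma(X_{T+1},\dots,X_n)\qquad\text{if }T\le n .
\]
By the strong Markov property, \eqref{crude} and \eqref{Trare}, the probability that $T\le n$ and the last term exceeds $\eps u$ is $O(\Lambda^Cu^{-3p/2})=o(u^{-p})$.

For the other direction let $n'=n-\lceil\Lambda^2/p^2\rceil$, so that $n'\sim n$. On $\{T\le n'\}$ we have
\[
R'-R_T\le\Big(\sum_{j>n}e^{2(S_j-S_T)}\Big)^{1/2}.
\]
By \eqref{truncated}, this exceeds $1$ with probability at most $Ce^{-c\Lambda^2}=o(u^{-p})$. Otherwise $Z\ge L_TR_T\ge L_TR'-C\sqrt u$.

Altogether,
\[
\Phi(n',1+\eps)-o(u^{-p})\le\PP[Z>u]\le\PP[\Gamma>u]\le\Phi(n,1-2\eps)+o(u^{-p}).
\]
The errors are negligible because $G_Nn\to\infty$. Apply Step 2 to $n$ and to $n'$, and let $\eps\to0$.
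\end{proof}

\end{document}
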